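# A Short Regret Proof for DyMAB(α-UCB) via Points of Increase

Claude

*Autonomous unpublished manuscript*

DyMAB(α-UCB) is a sliding-window bandit policy that chooses destroy heuristics in anytime Multi-Agent Path Finding. The main theorem of Sow et al. (2026) bounds its dynamic regret by $O(K\frac TW\log W+KBW)$, for $K$ arms, $T$ rounds, $B$ breakpoints and window size $W$. Read literally, that theorem is false: the printed algorithm has linear regret on a deterministic instance with one breakpoint. We prove the bound under the window conventions that the published proof relies on, namely that rewards expire after $W$ rounds and that an arm with no stored reward has priority. The decaying exploration bonus is unchanged, with no restriction on its parameters. The bound holds for every $B\ge1$. For $B=0$ it needs an extra $O(KW)$ term, which cannot be dropped. The only outside result used is Hoeffding's inequality. The first two steps of the argument also give a complete proof of the regret rate of Sliding-Window UCB, without peeling or self-normalized inequalities.

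## 1 Introduction

Multi-Agent Path Finding (MAPF) asks for collision-free paths for a team of agents. Anytime solvers based on Large Neighborhood Search improve a solution by repeatedly replanning a few paths, chosen by one of several destroy heuristics (Li et al. 2021). Since the most useful heuristic changes during the search, Sow et al. (2026) treat the choice as a non-stationary bandit problem. Their Theorem 1 states that DyMAB(α-UCB), whose exploration parameter decays logarithmically, satisfies

$$R_T=O\Big(K\frac TW\log W+KBW\Big).\tag{1}$$

Their proof cites Theorem 7 of Garivier and Moulines (2008) on Sliding-Window UCB (SW-UCB) and sums over the arms.

However, the cited theorem concerns a different policy. SW-UCB remembers the last $W$ *rounds* and replays any arm it has forgotten, whereas the printed DyMAB algorithm remembers the last $W$ *plays of each arm*. Moreover, the cited theorem needs a bonus large enough to be a confidence radius, whereas the DyMAB bonus tends to zero. The first difference makes (1) false, so the literal statement cannot be proved. The second turns out to be harmless, but calls for a different argument.

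This paper contributes 1) a short, self-contained proof of (1) for SW-UCB, which is all that the published argument establishes; 2) an extension of that proof to the decaying DyMAB bonus, once the window is corrected; and 3) counterexamples showing that none of our changes to the statement can simply be omitted.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 describes the policies. Section 5 contains all statements and proofs, and Section 6 concludes.

## 2 Related Work

The closest work is that of Garivier and Moulines (2008). They analyze SW-UCB for exploration constants $\xi>1/2$, using a self-normalized deviation inequality that they prove by peeling. The counting argument in our Step 1 is theirs. Our Step 2 replaces their inequality by a geometric series, by allowing the optimal arm a fixed slack. This device is standard for stationary UCB (Lattimore and Szepesvári 2020, Chapter 8). We prove their rate, which is what (1) asserts, and do not try to match their explicit constants.

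Other sliding-window policies dispense with confidence bounds. Baudry et al. (2021) combine subsampling with forced plays, and show that the optimal arm usually leads. Qi et al. (2024) combine greedy play with a forced-exploration schedule, and also compare estimates with a fixed fraction of the gap. In the guarantees of both papers, the number of forced plays per window grows with $W$. Here an arm is forced only when it has no stored reward. We know of no earlier proof of (1) in this regime.

Our treatment of that regime borrows two ideas. Bayati et al. (2020) analyze greedy policies through the probability that a random walk never becomes negative. The time-reversal formula for the probability of a point of increase is classical (Feller 1971, Chapter XII; Peres 1996).

Our first counterexample is of the "belief inertia" type that Mendelson and Tadmor (2025) use against other policies. They also show that the SW-UCB rate cannot hold uniformly in the reward gaps.

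## 3 Background

### 3.1 Problem Formalization

There are $K\ge2$ arms and $T$ rounds, and $2\le W\le T$. Playing arm $i$ in round $t$ yields a fresh reward from a distribution on $[0,1]$ with mean $\mu_i(t)$. At most $B$ fixed breakpoints divide the rounds into *segments*, within which the distributions are constant. Let $\mu^*(t)=\max_i\mu_i(t)$ and let $I_t$ be the arm played. The dynamic pseudo-regret is

$$R_T=\mathbb E\sum_{t=1}^T\big(\mu^*(t)-\mu_{I_t}(t)\big).$$

It is at most the expected number of suboptimal plays. Several arms may be optimal at once.

Let $\Delta$ be the smallest positive value of $\mu^*(t)-\mu_i(t)$, and put $\delta=\Delta/4$. (If there is no such value, then $R_T=0$.) As in Sow et al. (2026, Eq. 18), implied constants may depend on the gaps and the exploration constant. Ours depend only on $\Delta$ and on the parameter $\alpha_0$ or $\xi$ introduced below. They never depend on $K$, $T$, $W$ or $B$.

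### 3.2 Reward Sequences

Fix a round $u$ and condition on the history before it. Until the current segment ends, we may generate rewards by drawing independent i.i.d. sequences $X_{i,1},X_{i,2},\dots$ in advance, one per arm. The $j$-th play of arm $i$ from round $u$ onward receives $X_{i,j}$.

We call $X_{i,a+1},\dots,X_{i,a+n}$ the *run* with *offset* $a$ and *length* $n\ge1$. Hoeffding's inequality (Hoeffding 1963) states that the average $\bar X$ of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$ satisfies

$$\mathbb P(\bar X\ge\mu+x)\le e^{-2nx^2},\qquad \mathbb P(\bar X\le\mu-x)\le e^{-2nx^2}\qquad(x\ge0).\tag{2}$$

A run is *deviant* if its average differs from the mean of its arm by more than $\delta$. A fixed run of length $n$ is thus deviant with probability at most $2e^{-2n\delta^2}$.

## 4 Sliding-Window Policies

### 4.1 The Printed Policy

At the start of round $t$, arm $i$ has a queue $Q_i(t)$ of $n_i(t)$ rewards with average $\hat\mu_i(t)$. The policy plays an arm of largest index

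$$U_i(t)=\hat\mu_i(t)+c_t(n_i(t)),$$

with ties broken by any rule that does not see future rewards. Algorithm 5 of Sow et al. (2026) uses the bonus

$$c_t(n)=\sqrt{\frac{2\alpha_t}{n+1}},\qquad \alpha_t=\frac{\alpha_0}{1+\lambda\log t},\qquad \alpha_0,\lambda>0.\tag{3}$$

Its queues hold the last $W$ rewards of each arm, however old they are. An empty queue has $\hat\mu_i=0$.

### 4.2 The Corrected Window

The published proof identifies $W$ with the window of SW-UCB. That window obeys two rules.

- **Expiry.** $Q_i(t)$ holds the rewards of arm $i$ from rounds $\max(1,t-W),\dots,t-1$.
- **Priority.** If $Q_i(t)$ is empty, then $U_i(t)=+\infty$.

With bonus (3), Priority is equivalent to giving an empty queue the estimate $1$ instead of $0$. SW-UCB itself combines the two rules with the bonus

$$c_t(n)=\sqrt{\frac{\xi\log\min(t,W)}{n}}.\tag{4}$$

## 5 Theoretical Analysis

The proof reduces the regret to the number of rounds in which every index is too small, and then counts those rounds.

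**Definition 1 (Clean and Low Rounds).** *Round $t$ is* clean *if rounds $\max(1,t-W),\dots,t$ lie in one segment. It is* low *if $\max_iU_i(t)<\mu^*(t)-\delta$.*

**Theorem 1 (Dynamic Regret Bound).** *Suppose that the policy obeys Expiry and Priority.*

*(a) With the SW-UCB bonus (4) and any $\xi\ge1/2$,*
$$R_T=O\Big(K\frac TW\log W+BW\Big).$$

*(b) With the DyMAB bonus (3) and any $\alpha_0,\lambda>0$,*
$$R_T=O\Big(K\frac TW\log W+K(B+1)W\Big).$$
*In particular, (1) holds whenever $B\ge1$.*

*Proof.* Call a queue in a clean round *accurate* if it is nonempty, is not deviant, and has bonus at most $\delta$. The index of its arm then lies in $[\mu_i(t)-\delta,\ \mu_i(t)+2\delta]$. Since $\Delta=4\delta$, the following holds in every clean round.

> (∗) If the round is low, no optimal arm has an accurate queue. If the round is not low and a suboptimal arm is played, that arm's queue is not accurate.

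**Step 1: Reduction to low rounds.**

Both bonuses satisfy $0\le c_t(n)\le\sqrt{A\log W/n}$ for a constant $A\ge1$. Put $m=\lceil A\log W/\delta^2\rceil$, so that $c_t(n)\le\delta$ for $n\ge m$. By (∗), a suboptimal play falls under at least one of four cases.

- *The round is not clean.* There are at most $BW$ such rounds.
- *The played arm has fewer than $m$ stored rewards.* This happens at most $m$ times per arm in any $W$ consecutive rounds, because later plays in those rounds still see the first $m$.
- *The played arm has a deviant queue of length at least $m$.* In a clean round $t$, each nonempty queue is a run of offset $0$ counted from round $\max(1,t-W)$. For each arm and clean round, this case therefore has probability at most $\sum_{n=m}^W2e^{-2n\delta^2}\le2/W$.
- *The round is clean and low.* Let $\Lambda$ be the number of such rounds.

Hence

$$R_T\le BW+Km\Big\lceil\frac TW\Big\rceil+\frac{2KT}W+\mathbb E\Lambda=O\Big(K\frac TW\log W+BW\Big)+\mathbb E\Lambda.\tag{5}$$

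**Step 2: Low rounds under the SW-UCB bonus.**

Let $t$ be clean, put $w=\min(t,W)$, and fix an optimal arm. If $t$ is low, then for some $n\ge1$ that arm's run of offset $0$ and length $n$ has average below $\mu^*(t)-\delta-c_t(n)$. By (2),

$$\mathbb P(t\text{ is low})\le\sum_{n\ge1}e^{-2n(\delta+c_t(n))^2}\le w^{-2\xi}\sum_{n\ge1}e^{-2n\delta^2}\le\frac1{2\delta^2w}.$$

Summing over $t$ gives $\mathbb E\Lambda\le(1+\log W+T/W)/(2\delta^2)$. Together with (5), this proves (a).

**Step 3: A favorable event for the DyMAB bonus.**

Put $n_0=\lceil2\alpha_0/\delta^2\rceil\ge1$, so that $c_t(n)\le\delta$ for $n\ge n_0$. Define

$$\rho=e^{-\delta^2},\qquad C=\frac{1+(1-\rho)^{-1}}{\delta^2(1-\rho^2)},\qquad L=\Big\lceil\frac{4K(n_0+C)}{\delta^2}\Big\rceil .$$

Then $K\le L=O(K)$. We may assume $W\ge L$ and $W\ge2K\log W/\delta^2$. Otherwise $W=O(K\log W)$, and (b) follows from $R_T\le T$.

Cut the segments into *blocks* of at most $W^2$ rounds, using at most $T/W^2+B+1$ blocks in all. Fix a block and an arm $*$ that is optimal in it, with mean $\mu^*$. We may assume $\mu^*\ge\delta$, since otherwise no round of the block is low. Fix a round $u$ of the block, condition on the history before $u$, and draw the sequences of Section 3.2. We use two events.

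*A point of increase.* The walk $S_n=\sum_{j=1}^n(X_{*,j}-\mu^*+\delta)$ has steps that are at most $1$ and have mean $\delta$. Let

$$E_1=\{S_a\le S_L\le S_b\ \text{ for all }0\le a\le L\le b\}.$$

The probabilities $p_k=\mathbb P(S_0,\dots,S_k\ge0)$ decrease to a limit $p_\infty$. Reversing the first $k$ steps shows that $p_k=\mathbb P(S_k=\max_{j\le k}S_j)$. The running maximum grows only at such times $k$, and by at most $1$ each time. So for every $n$,

$$n\delta=\mathbb ES_n\le\mathbb E\max_{j\le n}S_j\le p_1+\dots+p_n.$$

It follows that $p_\infty\ge\delta$. The steps up to time $L$ are independent of the later ones, so $\mathbb P(E_1)=p_Lp_\infty\ge\delta^2$.

*Short deviant runs.* Put $\varphi(a)=\frac12\min(a,W/K)$. Let $Z_i\ge0$ be the least number such that every deviant run of arm $i$ with offset $a<W^2$ and length $n\le W$ satisfies $n\le Z_i+\varphi(a)$. For $z\ge0$, a union bound gives

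$$\mathbb P(Z_i>z)\le\sum_{a<W^2}\ \sum_{n>z+\varphi(a)}2\rho^{2n}\le\frac{2\rho^{2z}}{1-\rho^2}\Big(\frac1{1-\rho}+W^2\rho^{W/K}\Big).$$

Our assumption on $W$ gives $W^2\rho^{W/K}\le1$, so integrating over $z$ yields $\mathbb EZ_i\le C$. Let

$$Z=\sum_i(n_0+Z_i),\qquad E_2=\{2Z<L\}.$$

By Markov's inequality, $E_2$ fails with probability at most $\delta^2/2$. Therefore $\mathbb P(E_1\cap E_2)\ge\delta^2/2$.

**Step 4: Recovery.**

We show that on $E_1\cap E_2$ the block has no low round from round $u+2WL$ onward. Assume that the block contains round $u+2WL$, since otherwise there is nothing to prove.

Arm $*$ is played in any $2W$ consecutive rounds. Indeed, after $W$ rounds without a play its queue is empty. From then until it is played, only arms with empty queues are played. Each of these stays nonempty for the next $W\ge K$ rounds, so at most $K-1$ such plays come before that of arm $*$.

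Let $v$ be the round of the $L$-th play of arm $*$, counted from $u$, and put $t_0=\max(u+W,v+1)$. By the previous paragraph, $t_0\le u+2WL$. All rounds of the block from $t_0$ onward are clean. Suppose that one of them is low, and let $t=u+W+s$ be the first. Let $a_i$ count the plays of arm $i$ in rounds $u,\dots,t-W-1$, so that $\sum_ia_i=s<W^2$.

Since $t>v$ and $t$ is low, $Q_*(t)$ is a nonempty run $X_{*,a_*+1},\dots,X_{*,b}$ with $b\ge L$ and $S_b<S_{a_*}$. On $E_1$ this forces $a_*>L$. Consequently $s>L$ and $v<t-W$. Put $r=\min(s,W)\ge L$. Then $t-r=\max(u+W,t-W)\ge t_0$, so none of the $r$ rounds in $J=\{t-r,\dots,t-1\}$ is low.

We now count the plays in $J$. In any round of $J\cup\{t\}$, the queue of arm $i$ is empty or is a run of offset at most $a_i$. If it is not accurate, it is shorter than $n_0$ or deviant. Since $\varphi$ is nondecreasing, its length is then at most $n_0-1+Z_i+\varphi(a_i)$. By (∗), this length bound applies in two situations:

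- to an optimal arm in round $t$, when its queue contains all its plays in $J$;
- to a suboptimal arm at its last play in $J$, when its queue contains all its other plays in $J$.

So every arm $i$ is played at most $n_0+Z_i+\varphi(a_i)$ times in $J$. Summing over the arms,

$$r\le Z+\sum_i\varphi(a_i)\le Z+\tfrac12\min(s,W)=Z+\tfrac r2 .$$

Hence $L\le r\le2Z$, which contradicts $E_2$.

**Step 5: Total regret.**

Let $u_0$ be the first round of the block. Let $u_{j+1}$ be the first low round of the block at or after $u_j+2WL$, if there is one. The event $\{u_j=u\}$ is determined by the history before round $u$. Steps 3 and 4 therefore show that $u_j$ exists with probability at most $(1-\delta^2/2)^j$.

Every low round of the block lies in one of the intervals $[u_j,u_j+2WL)$. The block thus has at most $4WL/\delta^2=O(KW)$ low rounds in expectation. Summing over the blocks,

$$\mathbb E\Lambda=O\Big(K\frac TW+K(B+1)W\Big).$$

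Together with (5), this proves (b). □

The proof of (b) uses only that $0\le\alpha_t\le\alpha_0$. It therefore covers every decay schedule, as well as greedy play with no bonus.

For $T\ge3$ and $1\le B\le T$, the choice $W=\lceil\sqrt{T\log T/B}\,\rceil$ gives $R_T=O(K\sqrt{TB\log T})$. This recovers the rate in Proposition 3 of Sow et al. (2026) for the corrected policy.

It remains to justify our changes to the statement.

**Proposition 2 (Failure of the Printed Policy).** *For all $\alpha_0,\lambda>0$ and $T\ge2W+2$, there is a deterministic instance with $K=2$, $B=1$ and $\Delta=1/2$ on which the policy of Section 4.1 has $R_T\ge(T-2W-1)/2$. The same holds if only Priority is added. If only Expiry is added, then for all large even $T$ there is such an instance with $R_T\ge T/4$.*

*Proof.* Arm 1 always pays $1/2$. Arm 2 pays $0$ up to round $2W+1$ and $1$ afterwards.

With a full queue of zeros, arm 2 has a strictly smaller index than arm 1. Hence arm 1 is played for the $(W+1)$-th time by round $2W+1$. In the round of that play its queue is full, and

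$$0\le U_1-U_2=\tfrac12-d\sqrt{2\alpha_t},\qquad d=(n_2+1)^{-1/2}-(W+1)^{-1/2}\ge0 .$$

Playing arm 1 now changes neither queue, and $\alpha_t$ strictly decreases. By induction, $U_1>U_2$ in all later rounds, so each round after the breakpoint costs $1/2$. Adding Priority does not affect this argument.

With Expiry alone, let arm 2 pay $0$ up to round $T/2$ instead, where $T$ is so large that $\alpha_{T/2}<1/8$. Consider a round $t\ge T/2$ in which $\hat\mu_2=0$. If $Q_1$ is nonempty, then $U_1\ge1/2>U_2$. If $Q_1$ is empty, then $Q_2$ is not, and arm 1 has the larger bonus. By induction, arm 1 is played in every round from $T/2$ onward. □

For $W=\lceil\sqrt T\,\rceil$ these regrets are linear in $T$, whereas (1) would give $O(\sqrt T\log T)$.

**Proposition 3 (The Case Without Breakpoints).** *For all $\alpha_0,\lambda>0$, the policy of Theorem 1(b) with $W=T$ has $R_T=\Omega(T)$ on a fixed instance with $K=2$ and $B=0$. Thus $B+1$ cannot be replaced by $B$.*

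*Proof.* Arm 1 always pays $1/2$, and arm 2 is Bernoulli with mean $3/4$. Put $k=\lceil8\alpha_0\rceil$. With probability $4^{-k}$, the first $k$ entries of the reward sequence of arm 2 are zero. No reward expires, so on this event the index of arm 2 stays below $1/2\le U_1$ after $k$ plays. Hence $R_T\ge4^{-k-1}(T-k)$, whereas (1) would give $O(\log T)$. □

Table 1. Status of bound (1) for each policy.

| Bonus | Expiry | Priority | Bound (1) |
|---|---|---|---|
| DyMAB (as printed) | no | no | false |
| DyMAB | no | yes | false |
| DyMAB | yes | no | false |
| DyMAB | yes | yes | true for $B\ge1$; add $O(KW)$ for $B=0$ |
| SW-UCB, $\xi\ge1/2$ | yes | yes | true |

## 6 Conclusion

The regret bound claimed for DyMAB(α-UCB) fails for the printed algorithm. It holds for all $B\ge1$, with the original exploration schedule, once rewards expire by age and forgotten arms have priority. For SW-UCB, the whole proof is a counting argument and a geometric series. For the decaying bonus, the series is replaced by a point of increase in the rewards of an optimal arm, which keeps that arm's index high long enough for the policy to recover.

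The constants in Theorem 1(b) are polynomial in $\alpha_0$ and $1/\Delta$ but large, and we have not optimized them. We have not treated the separate bound for DyMAB(ε-Greedy). Our counterexamples concern the bandit model only and do not bear on the reported MAPF experiments. It would be useful to test whether the corrected window improves those results.
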